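# Memory, Diversity, and the Delay Margin of Learning Agents on Reciprocal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulations by Itkin (2026) suggest that agents who learn tolerate a slow regulator better than agents who merely react. We prove a sharp form of this effect for agents that accumulate payoffs in a single score and influence each other symmetrically. Let $\Delta$ be the institutional delay, and let $b$, $\alpha$ and $\rho$ bound the slope of the institutional response, the forgetting rate, and the density of the agents' independent private benefits. In continuous time the delay margin is $\Delta^*=1/(b\rho\alpha)$.

Below this margin, on every network of $N$ agents with nonnegative weights and bounded total influence per agent, the expected time integral of mean-square speed stays bounded for a time of order $\log N$. If benefits are redrawn at a rate $\nu$ exceeding a constant multiple of $1/\log N$, the long-run mean-square speed is $O(\nu)$. With fixed benefits, a common forgetting rate, strictly increasing choice rules and sufficiently diffuse influence of either sign, every trajectory converges, with high probability over the benefits. For every delay above $\Delta^*$ the bounds fail on a complete graph. Replicator learners have $\alpha=0$, so their margin is infinite, however narrow the distribution of benefits.

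We also treat finite populations with random punishments and no forgetting. If benefits are generic, punishment decides whether radical behavior pays, and positive links are not too weak, then at every delay all agents but at most one almost surely settle on a fixed action.

## 1 Introduction

An institution that acts on old information can make the population it regulates oscillate. Itkin (2026) studied this effect for agents who benefit from radical behavior and are punished according to a delayed aggregate alarm. For identical agents following the replicator equation, he located a supercritical Hopf bifurcation, extending Wesson et al. (2016). His main finding, however, came from simulation: on a network, Q-learning agents withstand delay better than memoryless ones. The analytical model contains neither a network nor a memory parameter, so it cannot say why learning helps or how much delay it buys.

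Several literatures bear on this question. For symmetric Hopfield networks, Ye et al. (1994) proved convergence when the product of the delay, the coupling strength and the largest slope of the activation function is below one. For games, convergence has been obtained under sufficient exploration (Hussain et al., 2024), and under delay for specially designed or tuned algorithms (Ao et al., 2022; Park and Leonard, 2023). Diversity has been observed to damp oscillations in well-mixed models (Hogg and Huberman, 1991; Masuda, 2008). None of these results covers nearly greedy learners on a strongly coupled network. For Boltzmann learners with inverse temperature $\beta$, the energy method of Ye et al. gives the margin $4/(b\beta\alpha)$, which vanishes as choices become greedy.

We show that the dispersion of private benefits can take the place of exploration. The resulting margin is

$$
\Delta^*=\frac1{b\rho\alpha}=\frac{\text{memory length}\times\text{spread of benefits}}{\text{institutional sharpness}} .
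$$

It does not depend on the graph, the strength of peer influence, or the steepness of the choice rule. The reason is that only undecided agents respond to a change in punishment. Differences in benefits accumulate in memory, so few agents are undecided at once. Positive peer influence cannot undo this, because it only increases the sensitivity of an agent's score to its own benefit.

We proceed in two stages. Section 2 works in continuous time with symmetric influence. It proves the margin for arbitrary nonnegative networks, either over a logarithmic horizon or for all time under slow renewal of benefits (Theorem 1). It then proves convergence with fixed benefits on diffuse networks (Theorem 2) and shows that the margin cannot be enlarged (Theorem 3). Section 3 turns to random actions and punishments. Under the conditions stated there, cumulative learning confines the instability to a single agent (Theorem 4). Section 4 discusses consequences and limitations.

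## 2 Theory: Delayed Repression of Learning Agents

### 2.1 Problem formulation

Each of $N\ge2$ agents has a score $y_i$ and an activity level $x_i=g_i(y_i)\in[0,1]$. The institution observes the alarm $A=\frac1N\sum_i d_ix_i$, where $d_i\in[0,1]$ is the detectability of agent $i$. The payoff advantage of radical behavior and the score dynamics are

$$
r_i(t)=\chi_i(t)+\sum_jw_{ij}x_j(t)-d_iP\big(A(t-\Delta)\big),
\qquad
\dot y_i=r_i-h_i(y_i). \tag{1}
$$

Here $\chi_i$ is a private benefit, $W=(w_{ij})$ is the influence matrix, $P$ is the expected punishment, and $h_i$ describes forgetting. Fix $b,\rho,\Delta>0$, $\alpha\ge0$, and a bound $L\geq1$, which may be arbitrarily large. We assume the following.

- **(A1) Learners.** Each $g_i$ is $C^2$, with $0\le g_i'(y)\le L/(1+|y|)$ and $|g_i''|\le L$. Each $h_i$ is $C^1$, with $h_i(0)=0$ and $0\le h_i'\le\alpha$.
- **(A2) Institution.** $P$ is $C^1$ on $[0,1]$, with $|P|\le L$ and $|P'|\le b$.
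- **(A3) Network.** $W$ is symmetric and $\sum_j|w_{ij}|\le L$ for every $i$. Diagonal entries are allowed.
- **(A4) Benefits.** Agent $i$ draws $\chi_i$ at time $0$ from a density on $[-L,L]$ bounded by $\rho$. It redraws at the rings of its own Poisson clock of rate $\nu\ge0$. All clocks and draws are independent.

Unless stated otherwise, the initial scores on $[-\Delta,0]$ are deterministic, continuous and bounded by $L$. The letters $K$ and $c$ denote positive constants that depend only on $\alpha,b,\rho,\Delta,L$.

We measure instability by the *total motion*

$$
\mathcal E(T)=\frac1N\sum_i\int_0^T\dot x_i(t)^2\,dt\ \ge\ \int_0^T\dot A(t)^2\,dt .
$$

A sustained oscillation of the alarm makes $\mathcal E(T)$ grow linearly in $T$.

### 2.2 Learning architectures

The sigmoid institution of Itkin (2026) has $P(A)=C\sigma(k(A-A_c))$, where $\sigma$ is the logistic function, so $b=Ck/4$. System (1) contains the following learners.

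*Replicator learners.* Take $h_i=0$ and $g_i=\sigma$. Then $\dot x_i=x_i(1-x_i)r_i$. Identical agents with a common history, $W=0$ and $d_i=1$ obey the delayed replicator equation of that paper.

*Stateless Q-learners that update every action.* Suppose the activity levels $f=0,1,2$ earn $fr_i$, and $\dot Q_f=\alpha(fr_i+\gamma\max Q-Q_f)$. From equal initial values, $Q_f-Q_0=f\alpha y_i$ with $\dot y_i=r_i-\alpha y_i$, whatever the discount $\gamma$. Boltzmann choice makes the mean activity an increasing function of $y_i$.

*Myopic Q-learners that update only the chosen action.* With two actions and a smooth increasing policy $\pi$ bounded away from zero, the mean dynamics of the radical action's value is $\dot q=\alpha\pi(q)(r_i-q)$. The substitution $y=\int_0^q ds/(\alpha\pi(s))$ gives (1) with $h(y)=q$ and $h'=\alpha\pi\le\alpha$.

### 2.3 Reduction to the undecided agents

Define the *responsiveness* $m$ and the *dissipation* $D$ by

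$$
m(t)=\frac1N\sum_ig_i'(y_i(t)),\qquad D(t)=\frac1N\sum_ig_i'(y_i(t))\,\dot y_i(t)^2 .
$$

Agents whose choices are saturated contribute almost nothing to $m$. By the Cauchy–Schwarz inequality and (A1),

$$
\dot A^2\le mD,\qquad \mathcal E(T)\le L\int_0^TD\,dt. \tag{2}
$$

We have $|r_i|\le3L$. Since $h_i$ is nondecreasing, $|h_i(y_i)|$ never exceeds $\max(3L,\alpha L)$. Hence $\dot y_i$, $\dot A$ and $D$ are bounded by $K$.

The first lemma adapts the energy argument of Hopfield (1984) and Ye et al. (1994). We retain the actual responsiveness in place of its worst-case value.

**Lemma 1 (Energy inequality).** *Let $J(T)$ be the number of redraws up to time $T$. For $\Delta\le t_0\le T$,*

$$
\int_{t_0}^T\big(1-b\Delta\,m(t)\big)D(t)\,dt\le K+\frac{2L}{N}J(T).
$$

*Proof.* Put $H_i(y)=\int_0^yh_i(s)g_i'(s)\,ds$, so that $0\le H_i(y)\le|h_i(y)|$. The function

$$
\Phi=\frac1N\Big(\sum_i\chi_ix_i+\tfrac12x^{\mathsf T}Wx-\sum_iH_i(y_i)\Big)-\int_0^AP(s)\,ds
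$$

is bounded by $K$ and jumps by at most $2L/N$ at a redraw. Between redraws, the symmetry of $W$ gives

$$
\dot\Phi=D+\dot A(t)\big[P(A(t-\Delta))-P(A(t))\big]
\ge D-b|\dot A(t)|\int_{t-\Delta}^t|\dot A(s)|\,ds .
$$

Since $2|\dot A(t)\dot A(s)|\le\dot A(t)^2+\dot A(s)^2$, the integral of the subtracted term over $[t_0,T]$ is at most

$$
b\Delta\int_{t_0-\Delta}^T\dot A^2\,dt\le K+b\Delta\int_{t_0}^TmD\,dt .
$$

Integrating $\dot\Phi$ finishes the proof. ∎

It therefore suffices to keep $m$ below $1/(b\Delta)$ by a fixed amount. The relevant scale is the effective memory

$$
M(a)=\int_0^ae^{-\alpha s}\,ds,\qquad\text{for which}\quad \frac{1}{M(a)}\to\alpha\quad\text{as }a\to\infty .
$$

### 2.4 The delay margin on arbitrary networks

**Theorem 1 (Network-independent margin).** *Assume (A1)–(A4), $w_{ij}\ge0$, and $b\rho\alpha\Delta<1$. There are constants $K,c$, independent of $N$, $\nu$ and the network, such that*

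$$
\mathbb E\,\mathcal E(T)\le K(1+\nu T)
$$

*in each of the following cases:*

1. *$T\le c\log N$, with any $\nu\ge0$;*
2. *$\nu\ge1/(c\log N)$, with any $T\ge0$.*

In particular,

$$
\lim_{\nu\downarrow0}\ \limsup_{N\to\infty}\ \sup_W\ \limsup_{T\to\infty}\ \frac1T\,\mathbb E\int_0^T\dot A^2\,dt=0,
$$

where the supremum is over nonnegative networks satisfying (A3). The graph may be sparse, and the influence may be strong enough to create many equilibria. For $\alpha=0$ the theorem holds at every delay.

The proof rests on a dynamical analogue of the estimate of Wegner (1981) for random operators.

**Lemma 2 (Few agents are undecided).** *Assume $w_{ij}\ge0$ and let $m_0>\rho\alpha$. There are positive constants $a_0,\nu_0,N_0,c,K$, depending only on $m_0,\alpha,b,\rho,L$, such that*

$$
\mathbb P\big(m(t)>m_0\big)\le KN^{-1/2}
$$

*whenever $N\ge N_0$, $\nu\le\nu_0$, $t\ge a_0$, and either $t\le c\log N$ or $\nu\ge1/(c\log N)$.*

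*Proof.* Set

$$
\varepsilon=\frac{m_0-\rho\alpha}{4},\qquad\Gamma=L^2+\alpha+bL,\qquad S=\frac{\log N}{4\Gamma+4}.
$$

Then $Se^{\Gamma S}\le N^{1/4}$. Choose $a_0$ with $\rho/M(a_0)\le\rho\alpha+\varepsilon/2$.

**Step 1: Conditioning.** Let $\tau_i$ be the time at which agent $i$ drew the benefit it holds at time $t$, and let $I=\{i:a_0\le t-\tau_i\le S\}$. The events $\{i\notin I\}$ are independent. Each has probability at most

$$
\nu a_0+e^{-\nu S}\mathbf 1_{\{t>S\}},
$$

which is at most $\varepsilon/L$ if $\nu_0$ and $c$ are small. By Chebyshev's inequality,

$$
\mathbb P\big(N-|I|>2\varepsilon N/L\big)\le K/N. \tag{3}
$$

Let $\mathcal G$ be generated by all clocks and all draws except $\theta_i=\chi_i(t)$, $i\in I$. Given $\mathcal G$, the $\theta_i$ are independent with densities bounded by $\rho$, and $y(t)$ is a $C^1$ function of them.

**Step 2: Sensitivity to one benefit.** Fix $i\in I$ and put $z_j=\partial y_j/\partial\theta_i$. This vector vanishes up to time $\tau_i$. On $[\tau_i,t]$ it satisfies

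$$
\dot z_j=\mathbf 1_{\{j=i\}}+\sum_lw_{jl}g_l'z_l-h_j'z_j-e_j, \tag{4}
$$

where

$$
e_j(s)=\frac{d_jP'(A(s-\Delta))}{N}\sum_ld_l\,(g_l'z_l)(s-\Delta).
$$

Gronwall's inequality, applied to $\sup_{u\le s}\|z(u)\|_1$, gives

$$
\|z(s)\|_1\le Se^{\Gamma S}\le N^{1/4}\qquad(s\le t). \tag{5}
$$

Hence $|e_j|\le bLN^{-3/4}$.

Let $z^0$ solve (4) with the same coefficients and with $e_j$ deleted. This linear system has nonnegative off-diagonal coefficients and nonnegative forcing, so $z^0\ge0$. Consequently $\dot z_i^0\ge1-\alpha z_i^0$, and $z_i^0(t)\ge M(a_0)$. Gronwall's inequality in the maximum norm gives $\|z-z^0\|_\infty\le bLN^{-1/2}$. Thus, for all values of the benefits,

$$
\frac{\partial y_i(t)}{\partial\theta_i}\ge M(a_0)-bLN^{-1/2}.
$$

**Step 3: Mean and variance.** Integrate over $\theta_i$ with the other variables fixed, and change variables to $y_i(t)$. Since $\int g_i'\le1$, for large $N$ we obtain

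$$
\mathbb E\big[g_i'(y_i(t))\mid\mathcal G\big]\le\frac{\rho}{M(a_0)-bLN^{-1/2}}\le\rho\alpha+\varepsilon\qquad(i\in I).
$$

For the other agents use $g_i'\le L$. Outside the event in (3), it follows that $\mathbb E[m(t)\mid\mathcal G]\le\rho\alpha+3\varepsilon$.

By (5), changing one $\theta_i$ changes $m(t)$ by at most $2L^2N^{-3/4}$. The Efron–Stein inequality bounds the variance by the sum of the squares of these changes, so $\operatorname{Var}(m(t)\mid\mathcal G)\le4L^4N^{-1/2}$. Chebyshev's inequality completes the proof. ∎

*Proof of Theorem 1.* Choose $m_0$ with $\rho\alpha<m_0<1/(b\Delta)$, and take the constants of Lemma 2. If $\nu>\nu_0$ or $N<N_0$, the claim follows in both cases from $\mathcal E(T)\le KT$.

Otherwise put $t_0=\max(\Delta,a_0)$. Since $m$ and $D$ are bounded,

$$
(1-b\Delta m_0)D\le(1-b\Delta m)D+K\mathbf 1_{\{m>m_0\}} .
$$

The interval $[0,t_0]$ contributes at most $K$ to $\int D$, and $\mathbb EJ(T)=N\nu T$. Lemmas 1 and 2 therefore give

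$$
\mathbb E\int_0^TD\,dt\le K\big(1+\nu T+TN^{-1/2}\big).
$$

In case 1, $TN^{-1/2}\le K$. In case 2, $N^{-1/2}\le K\nu$. Now apply (2). ∎

### 2.5 Convergence with fixed benefits

When influence is spread over many neighbors, neither renewal nor positivity is needed. Define

$$
\omega(W)=\frac1N\sum_j\Big(\sum_iw_{ij}^2\Big)^{1/2}.
$$

An $n$-regular graph with weights $\pm\lambda/n$ has $\omega(W)=\lambda/\sqrt n$. The next theorem thus applies once the degree exceeds a constant independent of $N$.

For $\alpha>0$, an *equilibrium* is the activity profile of a constant solution of (1). For $\alpha=0$, it is a profile at which $x_i=1$ whenever $r_i>0$ and $x_i=0$ whenever $r_i<0$.

**Theorem 2 (Global convergence).** *Assume (A1)–(A4), $\nu=0$, $h_i(y)=\alpha y$, and $b\rho\alpha\Delta<1$. There are $K,c$ such that, if $\omega(W)\le c$, the following hold with probability at least $1-Ke^{-cN}$ over the benefits.*

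1. *Every solution with initial scores bounded by $L$ has $\mathcal E(\infty)\le K$.*
2. *If each $g_i$ has positive derivative and range $(0,1)$, then $x(t)$ converges to an equilibrium from every continuous initial history.*

*Proof.* **Step 1: A bound over all histories.** Integrating (1) gives

$$
y_i(t)=e^{-\alpha t}y_i(0)+M(t)\big(\chi_i+\zeta_i(t)\big). \tag{6}
$$

The vector $\zeta(t)$ is a weighted time average, so it lies in the deterministic convex set

$$
Z=\{W\bar x-\bar u\,d:\ \bar x\in[0,1]^N,\ |\bar u|\le L\}.
$$

Let $\varphi_i:\mathbb R\to[0,L]$ be $\Lambda$-Lipschitz with $\int\varphi_i\le I_0$, and put

$$
G=\sup_{\zeta\in Z}\frac1N\sum_i\varphi_i(\chi_i+\zeta_i).
$$

For fixed $\zeta$, each summand has mean at most $\rho I_0$. Let $s_i$ be independent random signs. The symmetrization and contraction inequalities (Boucheron et al., 2013, Chapter 11) give, in turn,

$$
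\mathbb EG-\rho I_0\le\frac2N\,\mathbb E\sup_{\zeta\in Z}\sum_is_i\varphi_i(\chi_i+\zeta_i)
\le\frac{2\Lambda}N\,\mathbb E\sup_{\zeta\in Z}s\cdot\zeta .
$$

Since $s\cdot\zeta\le\|Ws\|_1+L|s\cdot d|$, the right side is at most $2\Lambda(\omega(W)+LN^{-1/2})$. Changing one benefit changes $G$ by at most $L/N$. By the bounded differences inequality,

$$
G\le\rho I_0+2\Lambda\big(\omega(W)+LN^{-1/2}\big)+\varepsilon \tag{7}
$$

with probability at least $1-e^{-2\varepsilon^2N/L^2}$.

**Step 2: Responsiveness.** Choose $m_0\in(\rho\alpha,1/(b\Delta))$ and $\varepsilon=(m_0-\rho\alpha)/4$.

- If $\alpha>0$, take $\varphi_i(u)=g_i'(u/\alpha)$, with $I_0=\alpha$ and $\Lambda=L/\alpha$. By (6), the difference $y_i-(\chi_i+\zeta_i)/\alpha$ tends to zero exponentially.
- If $\alpha=0$, put $\delta=\varepsilon/(3L\rho)$. Let $\varphi_i$ equal $L$ on $[-\delta,\delta]$, vanish outside $[-2\delta,2\delta]$, and be linear in between. Then $\rho I_0=\varepsilon$ and $\Lambda=L/\delta$. An agent with $|\chi_i+\zeta_i|>\delta$ has $|y_i|\ge t\delta-|y_i(0)|$, so $g_i'(y_i)=O(1/t)$ by (A1).

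In both cases $m(t)\le G+\varepsilon$ for $t\ge t_0$, where $t_0$ depends only on the constants and on $\max_i|y_i(0)|$. For small $\omega(W)$ and large $N$, (7) yields $m(t)\le m_0$ for $t\ge t_0$. Small $N$ are absorbed into $K$.

Lemma 1 and (2) now prove part 1. For larger initial scores Lemma 1 holds with a larger constant, so $\int_0^\infty D\,dt<\infty$ for every solution.

**Step 3: Convergence.** For $t\ge\Delta$ the derivatives $\ddot y_i$ are bounded, so $D$ is Lipschitz and $D(t)\to0$. Hence $A(t)-A(t-\Delta)\to0$.

Let $x^*$ be a limit point of $x(t)$, and let $F=\{i:0<x_i^*<1\}$. For $i\in F$, the factor $g_i'(y_i)$ has a positive limit along the corresponding sequence of times, so $\dot y_i\to0$ along it. Therefore

$$
\chi_i=\alpha g_i^{-1}(x_i^*)-(Wx^*)_i+d_iP(d\cdot x^*/N)\qquad(i\in F). \tag{8}
$$

On each open face of the cube, the right side is a $C^1$ map from $(0,1)^F$ to $\mathbb R^F$. By Sard's theorem, $(\chi_i)_{i\in F}$ is almost surely a regular value for every face. Then (8) has countably many solutions. The set of limit points is connected and countable, so it is a single point.

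If $\alpha>0$, the scores are bounded, so $F$ contains every agent and $x^*$ is an equilibrium. If $\alpha=0$, then $\dot y_i\to r_i(x^*)$. A positive limit forces $x_i^*=1$, and a negative limit forces $x_i^*=0$. ∎

Without a network, the same argument needs no randomness.

**Corollary (Distinct benefits).** *Consider replicator learners with $W=0$, $d_i=1$, fixed pairwise distinct benefits, and the sigmoid institution. If $\Delta<16N/(Ck)$, then $x(t)$ converges to an equilibrium along every solution.*

*Proof.* Each difference $y_i-y_j$ diverges linearly, so $\limsup m(t)\le1/(4N)$. Lemma 1 with $b=Ck/4$ gives $\int_0^\infty D\,dt<\infty$. Equation (8) allows at most one fractional coordinate, and that coordinate is determined by the others. There are thus finitely many possible limit points, and Step 3 applies. ∎

For $C=7$ and $k=10$, Itkin's example with identical agents loses stability at $\Delta_c\approx0.47$. With $N=240$ agents whose benefits differ by arbitrarily small amounts, every solution converges for all $\Delta\le54$.

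### 2.6 Delay-induced instability above the margin

**Theorem 3 (Sharpness).** *Let $b\rho\alpha\Delta>1$. For some $L$ there are systems satisfying (A1)–(A4), with $h_i(y)=\alpha y$ and $w_{ij}=\lambda/N>0$, and a constant $c_0>0$ with the following property. For every sufficiently large $T$,*

$$
\mathbb P\Big(\int_0^T\dot A^2\,dt\ge c_0T\Big)\to1
$$

*as $N\to\infty$ with $\nu\to0$ or $\nu=0$. Hence the bounds on $\mathcal E$ in Theorems 1 and 2 fail.*

*Proof.* **Step 1: Construction.** Choose $b'\le b$ such that $B=b'\rho\alpha$ satisfies $1<B\Delta<\pi/2$. Define $\vartheta\in(0,\pi/2)$ by $\vartheta/\sin\vartheta=B\Delta$, and put

$$
\lambda=1/\rho+b'\cos\vartheta,\qquad P(A)=\lambda/2+b'(A-\tfrac12),\qquad d_i=1 .
$$

Let the benefits be uniform on $[-1/(2\rho),1/(2\rho)]$, and set $\ell=1/(8\alpha\rho)$. All agents use one smooth nondecreasing $g$ with $g(y)+g(-y)=1$, $g'(0)>0$, and $g=1$ on $[\ell,\infty)$. They share a common initial history.

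Set $M(t)=0$ for $t\le0$. Every agent that has not redrawn has $y_i=z+M(t)\chi_i$, with a common function $z$. On a bounded time interval the fraction that has redrawn tends to zero. Put

$$
\psi(t,z)=\mathbb E\,g(z+M(t)\chi)-\tfrac12 .
$$

By the law of large numbers and Gronwall's inequality, $A(t)-\frac12$ converges in probability, uniformly on bounded intervals, to $\psi(t,z(t))$, where now

$$
\dot z=-\alpha z+\lambda\psi(t,z)-b'\psi(t-\Delta,z(t-\Delta)). \tag{9}
$$

We have $\psi(t,0)=0$ and $f(t):=\partial_z\psi(t,0)>0$. Once $M(t)\ge1/(2\alpha)$, we have exactly $\psi(t,z)=\rho z/M(t)$ for $|z|\le\ell$.

**Step 2: The linearized equation.** The linearization of (9) is

$$
\dot z=(\lambda f(t)-\alpha)z-b'f(t-\Delta)z(t-\Delta). \tag{10}
$$

Its coefficients converge exponentially to those of $\dot z=B\cos\vartheta\,z-Bz(t-\Delta)$. This limit equation lies on the stability boundary of Hayes (1950): it has simple characteristic roots $\pm i\vartheta/\Delta$, and all other roots have negative real part. Its solution semigroup is therefore bounded (Hale and Verduyn Lunel, 1993).

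Let $t_1$ be a large multiple of $\Delta$. By variation of constants and Gronwall's inequality, any solution of (10) that is close enough to $\cos(\vartheta t/\Delta)$ on $[t_1-\Delta,t_1]$ stays within $1/2$ of it afterwards.

Such a solution can be reached from time $0$. Indeed, the delayed coefficient in (10) never vanishes, so a $C^1$ function on $[s,s+\Delta]$ determines a continuous predecessor on $[s-\Delta,s]$. Continuity at $s$ imposes one condition on the derivative at $s+\Delta$, which an arbitrarily small uniform change can meet. Each step of length $\Delta$ thus has dense range, and so does their composition.

**Step 3: The nonlinear equation.** Multiply the initial history found in Step 2 by a small $\eta>0$. Up to time $t_1$, the solution of (9) is $\eta$ times that of (10), plus $o(\eta)$. After $t_1$, the two equations coincide as long as $|z|\le\ell$. For small $\eta$ we conclude that

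$$
|z(t)-\eta\cos(\vartheta t/\Delta)|\le\eta/2\qquad(t\ge t_1).
$$

The limiting alarm therefore changes by at least $\rho\alpha\eta$ between successive extrema of the cosine. Applying the Cauchy–Schwarz inequality on each of these half periods proves the claim. ∎

## 3 Networked Stochastic Model

We now allow random actions and individual punishments in a finite population with fixed benefits. Time is discrete and $\Delta\ge0$ is an integer.

At step $t$ the agents act independently given the past. Agent $i$ chooses $a_i(t)=1$ with probability $g_i(y_i(t))$, and $a_i(t)=0$ otherwise. Let $n(t)=\sum_ia_i(t)$. The institution then draws independent indicators $\xi_i(t)\sim\mathrm{Bernoulli}(p_{n(t-\Delta)})$, where $0<p_0<\dots<p_N<1$. Each agent adds to its score what the radical action earned or would have earned:

$$
y_i(t+1)=y_i(t)+\chi_i+\sum_jw_{ij}a_j(t)-C\xi_i(t).
$$

We replace (A1)–(A4) by three assumptions.

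- **(B1) Choice.** The quantities $g_i(-y)$ and $1-g_i(y)$ decay at least exponentially as $y\to\infty$. This includes greedy choice and exponential weights with any constant step sizes.
- **(B2) Network.** $W$ is symmetric with zero diagonal, and every positive entry is at least $2\kappa$, where $\kappa=C\max_n(p_{n+1}-p_n)$. Zero and negative entries are allowed. For the sigmoid institution, $2\kappa\le Ck/(2N)$.
- **(B3) Incentives.** For every $i$ and $a\in\{0,1\}^N$, we have $0<\chi_i+\sum_jw_{ij}a_j<C$. Thus radical behavior pays exactly when it goes unpunished.

**Theorem 4 (Localization on one agent).** *Assume (B1) and (B2). For Lebesgue-almost every benefit vector satisfying (B3), every delay and every initial state, almost surely all agents but at most one change their action only finitely often.*

The proof is in Appendix A. A single undecided agent moves the alarm between only two values, so the average punishment depends on its average behavior and not on the delay. This restores a potential for the population, which can be increased whenever a second agent becomes undecided.

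The exceptional agent cannot be removed. Take $W=0$ and $\chi_1>\dots>\chi_N$, with $Cp_{n-1}<\chi_n<Cp_n$ for some $n$. If play froze with at least $n$ radicals, some radical's score would drift to $-\infty$. If it froze with fewer, some loyal agent's score would drift to $+\infty$. Both outcomes have probability zero.

## 4 Discussion

### 4.1 Why memory buffers delay

A difference in benefits becomes a difference in scores that is $1/\alpha$ times as large. The responsiveness of a large population is then at most about $\rho\alpha$, even if each individual is almost a step function. The margin tends to zero as memory vanishes, in line with the fragility of reactive agents reported by Itkin (2026), and it is infinite for agents who never forget. The delayed replicator equation shows no such protection because its agents are identical and become undecided together.

### 4.2 Policy levers

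Delay, institutional sharpness, forgetting and uniformity of incentives enter only through their product. Within the scope of Theorems 1 and 2, an institution can compute its margin without mapping the influence network. Theorem 3 shows that a larger guarantee requires further information about the system.

### 4.3 Limitations

The results concern learners with one score and symmetric influence. They do not cover the full tabular learner simulated by Itkin, which conditions on the delayed alarm and combines discounting with updates of the chosen action alone. The network in that paper may also be directed.

The margin is independent of $L$, but the constants are not, and the required population may be very large. With renewal, Theorem 1 does not exclude oscillations with periods of order $\nu^{-1/2}$ or longer. Theorem 4 gives no useful bound on the settling time. We leave open the borderline case $b\rho\alpha\Delta=1$, and the infinite-time behavior of (1) with fixed benefits on sparse, strongly coupled networks.

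### 4.4 Relationship to prior work

The idea that private payoff differences smooth aggregate behavior goes back to Harsanyi (1973), and Ely and Sandholm (2005) developed it for evolutionary dynamics. On a network, the input to an agent depends on that agent's own benefit through its neighbors and through the institution. Lemma 2 and Step 1 of Theorem 2 control this dependence. They are what allow $\rho\alpha$ to replace the maximal slope in the criterion of Ye et al. (1994).

Without delay, D'Andrea et al. (2024) proved almost sure convergence of constant-step exponential weights in strong coordination games. Cauvin et al. (2025) showed that noise drives regularized learners toward pure strategies. Theorem 4 allows any delay and lets an agent's own past action affect its punishment, so a pure equilibrium need not exist. Its proof borrows the improvement principle for fictitious play (Monderer and Sela, 1997) and the support-reduction argument of Motzkin and Straus (1965).

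## 5 Conclusion

For single-score learners with dispersed benefits and reciprocal influence, $b\rho\alpha\Delta<1$ rules out sustained delay-induced oscillation in the senses of Theorems 1 and 2, and the constant $1$ is optimal. In the stochastic model under (B1)–(B3), with generic benefits, at most one cumulative learner keeps switching. The natural next question is how much of this protection survives when agents condition their behavior on the delayed alarm itself.

## Appendix A: Proof of Localization on One Agent

This appendix proves Theorem 4 in five steps.

| Step | Goal |
|---|---|
| 1 | Construct a potential with maxima that have at most one fractional coordinate |
| 2 | Analyze the process in which all agents but at most one are frozen |
| 3 | Show that the true process follows it with probability at least $1/4$ |
| 4 | Steer the process to a maximum of the potential on a face |
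| 5 | Iterate and apply a zero–one law |

**Notation.** The scores and the last $\Delta$ action profiles form a Markov chain. Constants may depend on all parameters, including $N$ and $\Delta$, but not on the state. By (B3), there is $\delta>0$ such that each score rises by an amount in $[\delta,C]$ when $\xi_i=0$, and falls by an amount in $[\delta,C]$ when $\xi_i=1$.

**Step 1: Regimes.** Let $\bar P$ be the piecewise linear function on $[0,N]$ with $\bar P(n)=Cp_n$. For $x\in[0,1]^N$, write $|x|=\sum_ix_i$ and

$$
\Psi(x)=\chi\cdot x+\tfrac12x^{\mathsf T}Wx-\int_0^{|x|}\bar P(u)\,du,\qquad r_j(x)=\partial_j\Psi(x).
$$

A *regime* is a vertex of the cube, or a point with exactly one fractional coordinate $i$ at which $r_i(x)=0$. The agents with $x_j\in\{0,1\}$ are called *pure*. Since $\bar P$ is strictly increasing, each edge contains at most one nonvertex regime, so there are finitely many regimes.

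The fractional coordinate depends on $\chi$ only through $\chi_i$. Hence, for almost every $\chi$,

$$
v_j:=(2x_j-1)\,r_j(x)\ne0
$$

for every regime and every pure agent $j$. Fix such a $\chi$. Call a regime *stable* if all its $v_j$ are positive.

On every closed face of the cube, $\Psi$ attains its maximum at a regime. To see this, take a maximizer with the fewest fractional coordinates, and suppose $i$ and $j$ are both fractional. If $w_{ij}\le0$, then $\Psi$ is convex in the direction $\mathbf e_i-\mathbf e_j$. If $w_{ij}\ge2\kappa$, it is convex in the direction $\mathbf e_i+\mathbf e_j$, where its second derivative is $2w_{ij}-4\bar P'\ge0$ almost everywhere. In either case we can move to an endpoint of the segment without lowering $\Psi$, which contradicts minimality. A remaining fractional coordinate satisfies $r_i=0$.

**Step 2: The frozen process.** Fix a regime $x$, and define the *margin* of a pure agent as $\mu_j=(2x_j-1)y_j$. Call a state *$(x,R)$-aligned* if:

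- all margins are at least $R$;
- the pure agents played $x_j$ in the last $\Delta$ steps;
- the fractional agent, if there is one, has $|y_i|\le C$.

Starting from such a state, let the pure agents play $x_j$ regardless of their scores.

Suppose there is a fractional agent $i$, and let $s>0$ be the slope of $\bar P$ at $|x|$. Given the past and the current actions, the mean increments are

$$
\begin{aligned}
y_i:&\quad-s\,(a_i(t-\Delta)-x_i),\\
y_j:&\quad r_j(x)+w_{ij}(a_i(t)-x_i)-s\,(a_i(t-\Delta)-x_i).
\end{aligned} \tag{11}
$$

The process $y_i(t)-s\sum_{u=t-\Delta}^{t-1}a_i(u)$ differs from $y_i$ by a bounded amount and has bounded increments. Given the past, its drift is $-s(g_i(y_i(t))-x_i)$. By (B1), there is $B\ge C$ such that this drift has the sign of $-y_i$, and is bounded away from zero, whenever $|y_i|>B$.

Call $t$ a *return* if $|y_i(t)|\le B$. By Azuma's inequality, the gap from any return to the next exceeds $l$ with conditional probability at most $Ke^{-l/K}$. A union bound over the most recent return shows that, $u$ steps after a return,

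$$
\mathbb P(|y_i|>B+Cl)\le(u+1)Ke^{-l/K}. \tag{12}
$$

By (11), the process $y_j(t)-tr_j(x)-(1-w_{ij}/s)y_i(t)$ is a martingale with bounded increments plus a bounded telescoping term. Azuma's inequality and (12) show that deviations of $y_j$ proportional to the elapsed time have summable probabilities, uniformly in the state. Hence there is $K_0$ such that, from any return $t$, with conditional probability at least $1/2$,

$$
|\mu_j(t+u)-\mu_j(t)-uv_j|\le K_0+\tfrac12u|v_j|
\quad\text{for all }u\ge0\text{ and all pure }j. \tag{13}
$$

If there is no fractional agent, call every time a return. Then (13) follows from Azuma's inequality alone.

On the event (13), $\mu_j$ leaves any unit interval containing $\mu_j(t)$ forever within a bounded time. A geometric trials argument therefore gives a constant $G_0$ such that, for every $l$,

$$
\mathbb E\,\#\{\text{returns }t:\ \mu_j(t)\in[l,l+1]\}\le G_0. \tag{14}
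$$

**Step 3: Comparison with the true process.** Drive the true and frozen processes by the same uniform random variables. They agree until some pure agent deviates from $x_j$. In the frozen process, let $\tau$ be the first return at which some margin is at most $R'$, where $R'\ge B$ is an integer to be chosen.

Consider a return $t<\tau$ with smallest margin $\mu$. Call it *bad* if the next gap exceeds $\mu/(2C)$, or if some pure agent's random variable prescribes a deviation at a time in $[t,t+\mu/(2C)]$. All margins are at least $\mu/2$ throughout that interval. By (B1) and the gap estimate, the return is bad with conditional probability at most $Ke^{-\mu/K}$.

By (14), the expected number of bad returns is at most

$$
NG_0\sum_{l\ge R'}Ke^{-l/K}.
$$

Choose $R'$ so large that this is at most $1/4$ for every regime, and that an agent with margin at least $R'$ plays $x_j$ with probability at least $1/2$. Put $R=R'+K_0+1$.

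From an $(x,R)$-aligned state, with probability at least $1/4$, (13) holds from time $0$ and no return is bad. The two processes then agree up to $\tau$, and agents with $v_j>0$ keep their margins above $R'$. There are two cases.

- **(a)** If $x$ is stable, then $\tau=\infty$ and the pure agents never switch.
- **(b)** Otherwise $\tau<\infty$. At time $\tau$ all margins are positive, because the preceding return was not bad. Some agent with $v_j<0$ has $|y_j|\le R'$, and the fractional agent, if any, has $|y_i|\le R'$.

**Step 4: Steering.** Suppose that, relative to a regime $x$, all margins are nonnegative and the fractional agent, if any, has $|y_i|\le R'$. Define

$$
R_0=R',\qquad T_l=\lceil(R_l+R)/\delta\rceil+\Delta,\qquad R_{l+1}=R_l+R+CT_l .
$$

One of the $N+1$ intervals $(R_l,R_{l+1}]$ with $0\le l\le N$ contains no $|y_j|$. For this $l$, let $F=\{j:|y_j|\le R_l\}$. By Step 1, some regime $x'$ maximizes $\Psi$ on the face where the coordinates outside $F$ agree with $x$.

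For the next $T_l$ steps, require that $\xi_j=1-x_j'$ for each agent in $F$ that is pure in $x'$. For the fractional agent of $x'$, require $\xi_j=\mathbf 1_{\{y_j>0\}}$. Agents outside $F$ keep margins of at least $R$ throughout. After $T_l-\Delta$ steps, the pure agents in $F$ also have margins of at least $R$ relative to $x'$, and the fractional agent stays in $[-C,C]$. Require finally that the pure agents play $x_j'$ during the last $\Delta$ steps.

Each requirement has conditional probability at least $\min(p_0,1-p_N,1/2)$, and their number is bounded. So the chain reaches an $(x',R)$-aligned state with probability at least some $q>0$, independent of the starting state.

**Step 5: Conclusion.** Every state meets the hypothesis of Step 4, with $x$ the vertex given by the signs of the scores. From any state we can therefore reach an aligned state with probability at least $q$, and then alternate Steps 3 and 4.

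In case (b), the set $F$ contains an agent with $v_j<0$. Moving that coordinate into the cube increases $\Psi$, so $\Psi(x')>\Psi(x)$. There are at most $3^N$ regimes, so a run of successful steps ends in case (a) after at most $3^N$ rounds.

Let $E$ be the event that at most one agent switches infinitely often. By the strong Markov property, $E$ has probability at least $(q/4)^{3^N}$ from every state. Since $E$ is invariant under time shifts, its conditional probability given the first $t$ steps obeys the same bound for every $t$. By Lévy's zero–one law, these conditional probabilities converge almost surely to the indicator of $E$. Hence $\mathbb P(E)=1$. ∎
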